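# Which Impurities Can Be Federated Exactly? A Trichotomy for Analytic Splitting Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated random forests can reproduce centralized split gains because the usual impurities are functions of a few sums over records. We determine how far this principle extends among concave, real-analytic impurities of continuous records. We allow arbitrary randomized protocols and count the scalars that a client with $n$ records must send, in the limit of high precision and outside a null set of datasets. Exactly three behaviors occur. If the impurity has additive sufficient statistics, one round and $O(1)$ scalars suffice. If it has none but its second variation has finite rank, then $\Theta(\log\log n)$ rounds are necessary and sufficient to reach $O(1)$ scalars. Otherwise $\Theta(n)$ scalars are needed, whatever the number of rounds. Thus, within this class, additive statistics are necessary for exact evaluation with bounded messages and bounded interaction. For every fixed number $R$ of rounds we also obtain sharp costs: $\Theta(n^{2^{1-R}})$ for every non-additive impurity of rank one, including smoothed quantile losses, and $\Theta(n^{(p/(p+1))^{R-1}})$ for ridge logistic regression with $p$ covariates.

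## 1 Introduction

A decision tree is grown by evaluating an impurity on the records that reach each node. In federated learning these records belong to different clients. Khellaf, Scornet, Bellet and Josse (2026) base their FedForest method on the fact that variance, Gini impurity and entropy have *additive sufficient statistics*. Each client reports a few sums, and the server obtains the pooled impurity exactly, however the clients differ. The authors propose quantile, survival and causal forests as extensions.

Such extensions change the criterion, and many criteria have no evident additive statistics. This alone rules nothing out. Clients could send other summaries, use randomization, or answer follow-up questions. For example, the mean absolute deviation about the pooled mean takes only two rounds, one for the mean and one for the deviations. We therefore ask which impurities can be evaluated exactly with short messages by *any* protocol, and in how many rounds.

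**Related work.** The Pitman–Koopman–Darmois theorem links sufficient statistics of fixed dimension to exponential families (Koopman, 1936). It is the classical counterpart of our one-round case and involves no interaction. Abelson (1980) bounds the number of real messages in a smooth protocol by the rank of a mixed Hessian; see Blanc et al. (2026) for recent work on algebraic protocols. Our bound for infinite rank is a randomized bit version of Abelson's argument. For a model with $p$ parameters that rank is at most $p$, so it cannot give a bound that grows with $n$.

In distributed convex optimization, Tsitsiklis and Luo (1987) prove bit lower bounds of order $p\log(1/\varepsilon)$. Arjevani and Shamir (2015) prove round lower bounds for a structured class of algorithms, and treat unrestricted algorithms for one round. Round tradeoffs against arbitrary protocols are known for pointer chasing (Nisan and Wigderson, 1993) and linear programming (Assadi et al., 2019), through specially constructed instances. We know of no earlier such tradeoff for a prescribed smooth loss.

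Approximate methods include surrogate likelihoods (Jordan et al., 2019) and polynomial approximate sufficient statistics (Huggins et al., 2017). Our protocol iterates the latter idea at increasing precision. Work on streaming splits (Pham et al., 2024; Ta and Vu, 2026) addresses the complementary problem of searching over thresholds for the standard criteria.

**Our contributions.** All results concern concave analytic impurities and the high-precision scalar count of Section 2.

First, we prove **a complete classification** (Theorem 3.2). Bounded messages require one round, require $\Theta(\log\log n)$ rounds, or are impossible. This gives **a converse to the exact evaluation theorem of FedForest**: if any fixed number of rounds suffices with $n^{o(1)}$ scalars, then the impurity has additive sufficient statistics (Corollary 3.4).

Next, we find **the exact exponent for every number of rounds** under a nondegeneracy condition, which is automatic for non-additive impurities of rank one (Theorem 3.3). The lower bounds hold with two clients, on every open set of datasets, and against arbitrary randomized protocols.

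Finally, we classify several criteria used in forests and extend the round lower bounds to **the fitted leaf values** (Section 4).

## 2 Problem Setting and Background

### 2.1 Impurities

A record lies in a connected open set $\mathcal Z\subseteq\mathbb R^d$. It contains everything the criterion reads, such as an outcome and the covariates of a leaf model. Finite label sets need no study, since class counts are always additive statistics.

Let $\mathcal M$ be the set of nonzero, finitely supported, nonnegative measures on $\mathcal Z$. A dataset $z\in\mathcal Z^N$ defines $\mu_z=\sum_i\delta_{z_i}$. For an impurity $I$ on probability measures, put
$$\Phi(\mu)=|\mu|\,I(\mu/|\mu|),$$
where $|\mu|$ is the total mass. The unnormalized gain of a split is $\Phi(\mu_L+\mu_R)-\Phi(\mu_L)-\Phi(\mu_R)$. We make two assumptions throughout.

**Assumption 2.1 (Nonnegative gains).** $\Phi(\mu+\nu)\ge\Phi(\mu)+\Phi(\nu)$. Equivalently, $I$ is concave.

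**Assumption 2.2 (Analyticity).** For each $N$, the map $(u,z)\mapsto\Phi(\sum_{i\le N}u_i\delta_{z_i})$ on $([0,\infty)^N\setminus\{0\})\times\mathcal Z^N$ is locally the restriction of a real-analytic function.

The main examples are optimal risks,
$$I(P)=\min_{\theta\in\mathbb R^r}\int L(\theta,\zeta)\,dP(\zeta).\tag{1}$$
We call $L$ a *regular loss* if it is analytic and each $L(\cdot,\zeta)$ is coercive with positive definite Hessian. Then $I$ is concave, and it is analytic by the implicit function theorem.

Define the first and second variations
$$\ell_\mu(\zeta)=\partial_t\Phi(\mu+t\delta_\zeta)\big|_{t=0},\qquad \kappa_\mu(\zeta,\zeta')=\partial_t\ell_{\mu+t\delta_{\zeta'}}(\zeta)\big|_{t=0}.$$
The **rank** of $I$ is
$$p=\sup_\mu\ \dim\operatorname{span}\{\kappa_\mu(\cdot,\zeta):\zeta\in\mathcal Z\}.$$
We call $I$ **additive**, with $q$ statistics, if $\Phi(\mu)=\Psi(\int\varphi\,d\mu)$ for some $\varphi:\mathcal Z\to\mathbb R^q$ and some map $\Psi$. Additive impurities have finite rank (Appendix A.1). For a regular loss with minimizer $\theta_\mu$, we have $\ell_\mu=L(\theta_\mu,\cdot)$ and $p\le r$.

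A property is *generic* if it holds outside the zero set of a nonzero analytic function on a connected domain. Such a zero set is closed and null.

### 2.2 Protocols and Their Cost

There are $K\ge2$ clients with $n$ records each. In each round they send messages simultaneously, and the server may then broadcast all messages for free. A message is any Borel function of the client's data, the earlier messages and shared randomness. It belongs to a prefix-free set of bit strings determined by the earlier messages and the randomness. The server produces an output after the last round. Computation is unrestricted.

A single real number can encode a whole dataset, so scalars must be counted through their precision. We say that $c$ scalars suffice in $R$ rounds if there is a closed null set $\mathcal N\subset\mathcal Z^{Kn}$ with the following property. For every compact set $\mathcal D$ of datasets disjoint from $\mathcal N$, there are $R$-round protocols, indexed by $w\to\infty$, such that:

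- each client sends at most $(c+o(1))w$ bits in total;
- for each $z\in\mathcal D$, the output is within $2^{-w}$ of $\Phi(\mu_z)$ with probability at least $2/3$.

Let $\mathrm{cost}_R(n)$ be the infimum of such $c$. The value $R=\infty$ allows any number of rounds. Sending the records shows that $\mathrm{cost}_R(n)\le dn$.

## 3 Federated Impurity Evaluation

### 3.1 Three Classes of Impurities

Concave impurities are optimal risks of suitable losses (see Grünwald and Dawid, 2004). The rank counts the parameters of that loss.

**Proposition 3.1 (Local parametric form).** *Let $I$ have finite rank $p$ and let $N\ge3p$. A generic dataset in $\mathcal Z^N$ has a neighborhood $O$ with a ball $\mathcal A\subset\mathbb R^p$ and analytic maps $a:O\to\mathcal A$ and $\ell:\mathcal A\times\mathcal Z\to\mathbb R$ such that, for $z\in O$:*

1. *$\ell_{\mu_z}=\ell(a(z),\cdot)$;*
2. *$F_z=\sum_i\ell(\cdot,z_i)$ is strongly convex on $\mathcal A$, with minimizer $a(z)$ and minimum $\Phi(\mu_z)$;*
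3. *$a$ is a submersion in the coordinates of any $p$ of the records.*

We call this a *chart*. An impurity of finite rank $p\ge1$ is **full** if, in every chart and for every $J$, the functions $\partial_a^\gamma\ell(a,\cdot)$ with $|\gamma|\le J$ are linearly independent modulo constants at generic $a$.

**Theorem 3.2 (Trichotomy).** *Under Assumptions 2.1 and 2.2, there is a constant $C$, depending only on $I$, such that the following hold for all $K\ge2$, $n\ge C$ and $R\ge1$.*

*(a) If $I$ is additive with $q$ statistics, then $\mathrm{cost}_1(n)\le q$.*

*(b) If $I$ has finite rank $p$ and is not additive, then*
$$C^{-R}\,n^{(p+2)^{1-R}}\ \le\ \mathrm{cost}_R(n)\ \le\ CR\,n^{(p/(p+1))^{R-1}}.$$
*Moreover, $\mathrm{cost}_R(n)\le C$ whenever $R\ge C\log\log n$.*

*(c) If $I$ has infinite rank, then $n/6\le\mathrm{cost}_R(n)\le dn$, including for $R=\infty$.*

**Theorem 3.3 (Sharp tradeoff).** *If $I$ is full of rank $p$, the lower bound in (b) improves to $C^{-R}n^{(p/(p+1))^{R-1}}$. Hence, for each fixed $R$,*
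$$\mathrm{cost}_R(n)=\Theta\big(n^{(p/(p+1))^{R-1}}\big).$$
*Every non-additive impurity of rank one is full.*

In rank one, the costs for one, two and three rounds are therefore of order $n$, $n^{1/2}$ and $n^{1/4}$.

**Corollary 3.4 (Additive statistics are necessary).** *Under Assumptions 2.1 and 2.2, the following are equivalent:*

1. *$I$ is additive;*
2. *$\mathrm{cost}_R(n)\le n^{o(1)}$ for some fixed $R$;*
3. *$\mathrm{cost}_{R_n}(n)\le(\log n)^{O(1)}$ for some $R_n=o(\log\log n)$.*

This follows from Theorem 3.2. For the third statement, the lower bound in (b) is then $\exp((\log n)^{1-o(1)})$.

Concavity cannot be dropped. Consider $\int\sqrt{1+(y-\bar y_P)^2}\,dP(y)$, where $\bar y_P$ is the mean. This analytic functional takes two rounds and $O(1)$ scalars. It is not additive, because its first variations span an infinite-dimensional space.

### 3.2 A Multi-Round Protocol

The upper bounds in (b) come from a deterministic protocol. It first locates the minimizer roughly, and then requests increasingly accurate descriptions of the loss on shrinking balls.

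> **Algorithm 1.** Input: precisions $\sigma_1\le\dots\le\sigma_R$.
>
> 1. **Clients** send their records rounded to precision $2^{-\sigma_1}$.
> 2. **Server** selects a chart and computes an initial estimate $\hat a$.
> 3. For $t=2,\dots,R$:
>    - **Server** broadcasts the chart and $\hat a$.
>    - **Clients** send the Taylor polynomial at $\hat a$ of their total loss, of degree $\lceil\sigma_t/\sigma_{t-1}\rceil$, with coefficients rounded to precision $2^{-\sigma_t}$.
>    - **Server** adds them to obtain $P$, and moves $\hat a$ to a minimizer of $\|\nabla P\|$ on a ball of radius $O(2^{-\sigma_{t-1}})$.
> 4. **Server** outputs $P(\hat a)$, or the value of $\Phi$ on the rounded records if $R=1$.

### 3.3 Why the Rounds Are Needed

A client's loss matters only near the pooled minimizer, whose location depends on the other client. Without additive statistics, the loss varies freely at many points at once. A short message can then describe it accurately only on a small set of points. The client can aim at the minimizer only to the extent that earlier messages have revealed it.

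Appendix A.6 makes this quantitative. Suppose each client sends $c$ scalars, and that $t$ rounds reveal $\beta_tw$ bits about the losses at the minimizer. For any $k$ up to a constant multiple of $n$, we obtain
$$\beta_t\le\frac{2c}{k}+Ck^\tau\beta_{t-1},\tag{2}$$
with $\tau=p+1$ in general and $\tau=1/p$ for full impurities. The protocol starts at $\beta_0=0$ and must reach $\beta_R\ge1$.

## 4 Consequences for Federated Forests

**Leaf values.** Reproducing a forest also requires its leaf fits, so the obstruction is not confined to split scores.

**Proposition 4.1 (Leaf fits).** *Let $I$ come from a regular loss and be non-additive. The lower bounds of Theorem 3.2(b), and of Theorem 3.3 when $I$ is full, also hold for computing $\theta_{\mu_z}$ within $2^{-w}$. Algorithm 1 computes both $\theta_{\mu_z}$ and $\Phi(\mu_z)$ with no exceptional datasets, at the upper bounds of Theorem 3.2(b) with $p$ replaced by the number $r$ of parameters.*

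**Examples.** The table gives costs for fixed $R$. Appendix A.7 verifies the entries.

| Criterion or leaf model | Class | $\mathrm{cost}_R(n)$ |
|---|---|---|
| Variance; least-squares treatment effect; exponential survival | additive | $O(1)$ |
| Smoothed quantile loss; pseudo-Huber loss; uncensored log-logistic survival with fixed scale | rank $1$, full | $\Theta(n^{2^{1-R}})$ |
| Ridge logistic regression with $p$ continuous covariates | rank $p$, full | $\Theta(n^{(p/(p+1))^{R-1}})$ |
| Gaussian kernel variance | infinite rank | $\Theta(n)$ |

The last impurity has as its gain the kernel criterion of distributional random forests (Ćevid et al., 2022). Approximating the kernel by finitely many random features makes it additive. Theorem 3.2(c) shows that some approximation is unavoidable if messages are to stay short.

## 5 Conclusion

Among concave analytic impurities, the additive summaries of FedForest cover every criterion that can be evaluated exactly with bounded messages in a bounded number of rounds. The other criteria of finite rank need $\Theta(\log\log n)$ rounds, and the rest need messages of the same order as the data.

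The results concern exact evaluation, with precision tending to infinity at each sample size. They do not exclude cheaper approximations at fixed precision, or cheaper comparisons of well-separated splits. Nonsmooth criteria, such as the unsmoothed quantile loss and the log-rank statistic, are outside our assumptions. The exact exponent remains open for non-additive impurities of finite rank $p\ge2$ that are not full.

## Appendix A. Proofs

Constants $C$ depend only on $I$. Constants hidden in $\lesssim$ and $O(\cdot)$ within the proofs may also depend on $n$, $K$, $R$ and the chosen compact sets, but never on $w$. We write $|E|$ for the Lebesgue measure of a set. The *$J$-jet* of a function at a point is its list of derivatives of order at most $J$, including its value. We use three classical results.

**Uniform finiteness** (Gabrielov, 1968; van den Dries, 1986). If a vector-valued map $f$ is analytic near a product $P\times Q$ of closed cubes, the number of connected components of $\{v\in Q:f(u,v)=c\}$ is bounded uniformly in $u\in P$ and $c$.

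**Generalized Wronskians** (see Bostan and Dumas, 2010). On a $D$-dimensional space of analytic functions on a connected open set, the $(D-1)$-jet at a generic point is injective.

**Oscillatory integrals** (Hörmander, 1973). Let $F$ be smooth and real, with $\det\partial_x\partial_yF\ne0$ on the support of $\chi\in C_c^\infty(\mathbb R^\rho\times\mathbb R^\rho)$. The operator with kernel $e^{i\lambda F}\chi$ has $L^2$ norm $O(\lambda^{-\rho/2})$ as $\lambda\to\infty$.

### A.1 Variations and Additive Impurities

Call $\Lambda:\mathcal M\to\mathbb R$ *analytic* if it satisfies Assumption 2.2. Its first variation $\Lambda'_\mu(\zeta)$ is again an analytic functional of $\mu$. For $\mu=\sum_iu_i\delta_{z_i}$,
$$\partial_{u_i}\Lambda=\Lambda'_\mu(z_i),\qquad\nabla_{z_i}\Lambda=u_i\nabla\Lambda'_\mu(z_i).\tag{3}$$
The first identity is the definition. For the second, fix a direction $v$ and set
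$$e(t)=\partial_s\Lambda(\mu-t\delta_{z_i}+t\delta_{z_i+sv})\big|_{s=0}.$$
Splitting the atom in three and applying the chain rule gives $e(t+t')=e(t)+e(t')$ for $t+t'\le u_i$. Thus $e(t)=te'(0)=t\,v\cdot\nabla\Lambda'_\mu(z_i)$.

Assumption 2.1 gives $\Phi(\mu+t\nu)-\Phi(\mu)\ge t\Phi(\nu)$. With homogeneity, this yields
$$\Phi(\nu)\le\int\ell_\mu\,d\nu,\quad\text{with equality for }\nu=\mu.\tag{4}$$
Concavity in the weights makes $-\kappa_\mu$ a positive semidefinite kernel. We extend it bilinearly to finite combinations $h$ of point masses and their first derivatives. By Cauchy–Schwarz,
$$\kappa_\mu(h,h)=0\ \Longrightarrow\ \kappa_\mu(h,\cdot)=0.\tag{5}$$

**Lemma A.1.** *$I$ is additive with $q$ statistics if and only if the functions $\ell_\mu$ span a space of dimension at most $q$.*

*Proof.* If $\ell_\mu=c_\mu\cdot\varphi$ for all $\mu$, then (4) gives $\Phi(\nu)=\min_\mu c_\mu\cdot\int\varphi\,d\nu$.

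Conversely, let $\Phi(\mu)=\Psi(\int\varphi\,d\mu)$, and let $h$ be a finitely supported signed measure with $\int\varphi\,dh=0$. Then $\int\ell_\mu\,dh=0$ whenever the support of $\mu$ contains that of $h$. By continuity in the weights, this holds for every $\mu$. So $\ell_\mu$ lies in the span of the components of $\varphi$. ∎

That span also contains each $\kappa_\mu(\cdot,\zeta)$, so $p\le q$. If $p=0$, then $\ell_\mu$ does not depend on $\mu$ and $I$ is additive.

*Proof of Theorem 3.2(a).* Take an analytic basis $\varphi$ of the span of the $\ell_\mu$. Each client sends its sums of $\varphi$ with $w+O(1)$ bits each. The server outputs $\Phi(\mu_{z'})$ for a dataset $z'\in\mathcal D$ consistent with the messages. The coefficients $c_{\mu_z}$ are bounded on $\mathcal D$, so (4) gives
$$|\Phi(\mu_z)-\Phi(\mu_{z'})|\lesssim\Big\|\int\varphi\,d(\mu_z-\mu_{z'})\Big\|.\qquad∎$$

### A.2 Construction of Charts

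Let $\Gamma(z)$ be the matrix with blocks $\nabla_1\nabla_2\kappa_{\mu_z}(z_i,z_j)$, and let $p_N$ be its maximal rank over $\mathcal Z^N$. Then $p_N\le p$.

**Lemma A.2.** *For every impurity and every $N$, a generic dataset has a chart as in Proposition 3.1, with $p_N$ in place of $p$.*

*Proof.* By (3), the derivative of $z\mapsto\ell_{\mu_z}$ in direction $v$ is $\sum_iv_i\cdot\nabla_1\kappa_{\mu_z}(z_i,\cdot)$. By (5), it vanishes exactly when $\Gamma(z)v=0$. It therefore has constant rank $p_N$ near a generic dataset.

Choose $\zeta_1,\dots,\zeta_{p_N}$ so that
$$a(z)=(\ell_{\mu_z}(\zeta_j))_{j\le p_N}\tag{6}$$
is a submersion there. The whole function $\ell_{\mu_z}$ is constant on the local fibers of $a$. A local analytic section of $a$ thus defines $\ell(a,\zeta)$ with property 1.

By (4), $a(z)$ minimizes $F_z$, with value $\Phi(\mu_z)$. Put
$$g=\nabla_a\ell,\qquad H=\nabla^2F_z(a(z)),\qquad Mv=\sum_iD_\zeta g(a(z),z_i)v_i.$$
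Differentiating $\sum_ig(a(z),z_i)=0$ and property 1 gives
$$H\,Da=-M,\qquad\Gamma=M^\top Da=-Da^\top H\,Da.\tag{7}$$
Since $H\succeq0$ and $\Gamma$ has rank $p_N$, we have $H\succ0$. Shrinking the neighborhoods gives property 2.

The matrix $M$ is onto, so its restriction to some $p_N$ records is onto. As $\Gamma=-M^\top H^{-1}M$, this says that the corresponding principal submatrix of $\Gamma$ has rank $p_N$. That condition is generic on $\mathcal Z^N$. By permutation symmetry it holds generically for every set of $p_N$ records. With (7), this is property 3. ∎

### A.3 Rigidity

The next lemma shows that one chart determines the rank. It rules out any growth of $p_N$ between bounded and linear.

**Lemma A.3.** *Suppose $3p_N\le N$, and fix a chart. Let $\mathcal C$ be the set of finite sums $\nu=\sum_lt_l\mu_{z^l}$, with $t_l>0$, in which all $z^l\in O$ have the same parameter $a(z^l)=a$. Then:*

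1. *for such $\nu$, we have $\ell_\nu=\ell(a,\cdot)$, and each $\kappa_\nu(\cdot,\zeta)$ is a linear combination of the components of $g(a,\cdot)$;*
2. *an analytic functional that vanishes on $\mathcal C$ vanishes on $\mathcal M$;*
3. *$p=p_N$.*

*Proof.* **Step 1: functions that sum to zero on a fiber.** Let $h$ be analytic on $\mathcal Z$, with $\sum_ih(z_i)=0$ on a nonempty fiber $\{a(z)=a\}$. We claim that $h=\lambda\cdot g(a,\cdot)$ for some vector $\lambda$.

If $p_N=0$, the fiber is open, so $h$ is constant and hence zero. Otherwise, the tangent space of the fiber is $\ker M$. At each of its points there is therefore a multiplier $\lambda(z)$ with
$$\nabla h(z_i)=D_\zeta g(a,z_i)^\top\lambda(z)\quad\text{for all }i.$$
Take three disjoint groups of $p_N$ records. By property 3, $\lambda(z)$ is determined by the first group alone, and also by the second group alone. These two groups can vary independently over open sets while the third keeps $z$ in the fiber. So $\lambda$ is constant there.

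By analyticity, $h-\lambda\cdot g(a,\cdot)$ is constant on $\mathcal Z$. Summing over the records of a point of the fiber shows that the constant is zero.

**Step 2: assertion 1.** For $z^l$ in one fiber, Assumption 2.1 and (4) give
$$\sum_lt_l\Phi(\mu_{z^l})\le\Phi(\nu)\le\int\ell(a,\cdot)\,d\nu=\sum_lt_l\Phi(\mu_{z^l}).$$
So $\Phi(\nu)$ is linear in $t$. By (5), $\kappa_\nu(\mu_{z^l},\cdot)=0$, including when $t_l=0$. Thus $\ell_\nu$ does not depend on $t$, and it equals $\ell(a,\cdot)$. Any point of the fiber can be included with weight zero, so Step 1 applies to $h=\kappa_\nu(\cdot,\zeta)$.

**Step 3: assertion 2.** Let $\Lambda$ vanish on $\mathcal C$, and let $\nu\in\mathcal C$. For $z$ in the same fiber, $\nu+t\mu_z\in\mathcal C$, so $\sum_i\Lambda'_\nu(z_i)=0$. Step 1 gives $\Lambda'_\nu=\lambda\cdot g(a,\cdot)$.

Move the datasets $z^l$ so that their common parameter has velocity $\lambda$. The measure stays in $\mathcal C$. By (3) and (7), the derivative of $\Lambda$ is $-\sum_lt_l\lambda^\top H(z^l)\lambda$. It must vanish, so $\lambda=0$.

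Thus every first variation of $\Lambda$ vanishes on $\mathcal C$. By induction, so do all higher variations. Analyticity in the weights gives $\Lambda(\nu+\mu)=0$ for every $\mu\in\mathcal M$. Replace $\nu$ by $t\nu$ and let $t\to0$.

**Step 4: assertion 3.** Every minor of $\kappa_\mu$ of size $p_N+1$ is an analytic functional that vanishes on $\mathcal C$. It therefore vanishes identically. ∎

If $p<\infty$ and $N\ge3p$, then $p_N=p$, which proves Proposition 3.1. If $p=\infty$, then $p_N>N/3$ for every $N$.

### A.4 Upper Bounds for Finite Rank

Discard the non-generic datasets, and cover $\mathcal D$ by finitely many charts with uniform derivative and convexity bounds. For $u_1\ge\dots\ge u_R=1$, run Algorithm 1 with $\sigma_t=(w+\log_2w)/u_t$.

For large $w$, the first round identifies a chart containing the dataset and gives $\|\hat a-a(z)\|\lesssim2^{-\sigma_1}$. Suppose the error is $O(2^{-\sigma_{t-1}})$ before round $t$. On a ball of that radius, Taylor's theorem shows that $P$ and $\nabla P$ approximate $F_z$ and $\nabla F_z$ within $O(2^{-\sigma_t})$. The ball contains $a(z)$, so the new point satisfies $\|\nabla F_z(\hat a)\|\lesssim2^{-\sigma_t}$. Strong convexity gives $\|\hat a-a(z)\|\lesssim2^{-\sigma_t}$. The output error is therefore $O(2^{-w}/w)$.

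A polynomial of degree $J$ has at most $(J+1)^p$ coefficients. Hence
$$\mathrm{cost}_R(n)\le\frac{dn}{u_1}+3^p\sum_{t=2}^R\frac{u_{t-1}^p}{u_t^{p+1}}.\tag{8}$$
With $\vartheta=p/(p+1)$ and $u_t=n^{\vartheta^{t-1}-\vartheta^{R-1}}$, this equals $(d+3^p(R-1))\,n^{\vartheta^{R-1}}$.

For bounded cost, take $u_{R-1}=2$ and $u_{t-1}=u_t^{1+1/(2p)}$ for $2\le t<R$. Then $u_1\ge n$ once $R\ge C\log\log n$. In the sum in (8), the last term is $2^p$ and the others are $u_t^{-1/2}$. Their total is bounded in terms of $p$. ∎

### A.5 Lower Bound for Infinite Rank

Write $F(z)=\Phi(\mu_z)$. Suppose all $K$ clients hold the same generic $x\in\mathcal Z^n$. By (3) and homogeneity, the mixed Hessian of $F$ between clients 1 and 2 is $\Gamma(x)/K$. It has rank $\rho=p_n>n/3$.

By analyticity, every open set of datasets contains a point where some $\rho\times\rho$ minor of this mixed Hessian is nonzero. Let the corresponding coordinates be uniform on small cubes, and fix all others.

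Fix the protocol's randomness so that it succeeds with probability at least $2/3$ on this distribution. Suppose clients 1 and 2 send at most $b$ bits together. Their messages determine the transcript, which partitions the inputs into at most $2^b$ rectangles $A\times B$. The output $\hat F$ is constant on each. With $\lambda=2^w/10$, Hörmander's bound and Cauchy–Schwarz give
$$\tfrac23\cos(0.1)-\tfrac13\le\big|\mathbb E\,e^{i\lambda(F-\hat F)}\big|\lesssim\lambda^{-\rho/2}\sum_{A\times B}\sqrt{|A||B|}\lesssim2^{(b-\rho w)/2}.$$
So $b\ge\rho w-O(1)$, and $\mathrm{cost}_\infty(n)\ge\rho/2\ge n/6$. ∎

### A.6 Lower Bounds for Finite Rank

Let $I$ be non-additive of finite rank $p$. Set $\tau=p+1$, or $\tau=1/p$ if $I$ is full.

#### A.6.1 A normal form

**Lemma A.4.** *There is $C$ such that the following holds for $n\ge C$ and $k_1=\lfloor n/C\rfloor$. Every open set of datasets contains an analytic family indexed by closed cubes $\mathcal X\times\mathcal Y$. In it, client 1's records depend only on $x$, client 2's depend only on $y$, and the others are fixed.*

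*There are $m\ge2$, a closed cube $\mathcal S\subset\mathbb R^{m-1}$, and analytic functions $\psi_x(s)$, $\chi_y(s)$ and $G(s,u)$, with $\partial_uG\ne0$. There is also a point $s^*(x,y)\in\mathcal S$, which is an analytic function of the chart parameter. Writing $j_x=(\psi_x,\nabla\psi_x)$ and $j_y=(\chi_y,\nabla\chi_y)$, we have:*

1. *The pooled value of $\Phi$ is $G(s^*,\psi_x(s^*)+\chi_y(s^*))$.*
2. *For a suitable subset $y'$ of the coordinates of $y$, the maps*
$$y\mapsto(j_y(s),y')\quad(s\in\mathcal S),\qquad(x,y)\mapsto(x,s^*,\chi_y(s^*),y')$$
*are diffeomorphisms onto their images, with Jacobians bounded above and away from zero. Moreover, $j_y(s^*)$ is a function of $(x,s^*,\chi_y(s^*))$.*
3. *For each $k\le k_1$, the Jacobian of $x\mapsto(j_x(s_1),\dots,j_x(s_k))$ has an $mk\times mk$ minor $\Delta_k$ with this property: some partial derivative of $\Delta_k$ in $(s_1,\dots,s_k)$, of order $L_k\le Ck^{1+\tau}$, does not vanish on $\mathcal X\times\mathcal S^k$.*

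*Assertions 2 and 3 also hold with the clients exchanged.*

*Proof.* Fix a chart inside the open set. Put $f_x=\sum_{i\le n}\ell(\cdot,x_i)$. Let $V$ be the span of the differences $\ell(\cdot,\zeta)-\ell(\cdot,\zeta')$, as functions on $\mathcal A$. We use the following observation.

> (†) If analytic functions $h_l$ on $\mathcal Z$ span a space of dimension $\rho\le n$ modulo constants, then $x\mapsto(\sum_ih_l(x_i))_l$ has generic and maximal rank $\rho$.

Indeed, the first partial derivatives of the vector $(h_l)_l$ span a space of dimension $\rho$, and each record can supply one vector of a basis.

Also, $z\mapsto(x,a(z))$ and $z\mapsto(y,a(z))$ are submersions, by property 3 of charts. Generic conditions on these pairs are therefore generic conditions on $z$.

**Step 1: stabilizing the number of free derivatives.** Let $D(k)$ be the generic rank on $V$ of the 1-jets at $k$ points. Equivalently, it is the largest dimension, modulo constants, spanned by the functions $\ell(a_i,\cdot)$ and the components of $g(a_i,\cdot)$, for $i\le k$.

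This number does not depend on the chart or on $n$. It equals the largest dimension, modulo constants, spanned by the functions $\ell_{\mu_i}$ and $\kappa_{\mu_i}(\cdot,\zeta)$ over $\mu_1,\dots,\mu_k\in\mathcal M$. To see one inequality, take $\mu_i=\mu_{z^i}$ in the chart and differentiate property 1 of charts. For the other, the relevant minors of size $D(k)+1$ vanish on $\mathcal C^k$ by Lemma A.3(1). They then vanish everywhere, by Lemma A.3(2) applied to each measure in turn.

By Lemma A.1, $D$ is unbounded, so $\dim V=\infty$. The dimension of a sum of subspaces is submodular, and applying this at generic points shows that the increments of $D$ are nonincreasing. So there are $k_0$ and $1\le m\le p+1$, depending only on $I$, with
$$D(k_0+k)=D(k_0)+mk\quad\text{for all }k\ge0.$$
Choose $C$ so that $D(k_0)+mk_1\le n$.

Fix generic points $e=(e_1,\dots,e_{k_0})$ and $a_1,\dots,a_{k_1}$ in $\mathcal A$. Let $W\subset V$ consist of the functions whose 1-jets vanish at $e$. Then $\dim W=\infty$, and the 1-jets of $W$ at any one point have rank at most $m$. Fix a nonzero $\omega\in W$.

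**Step 2: restricting the inputs.** Choose a generic dataset $z^0$, with client parts $x^0,y^0$ and parameter $a^0$. We may assume $\omega(a^0)\ne0$. By (†), we may also assume that the maps sending $x$ to the 1-jets of $f_x$ at
$$e,\qquad(e,a^0),\qquad(e,a_1,\dots,a_{k_1})$$
have ranks $D(k_0)$, $D(k_0)+m$ and $D(k_0)+mk_1$ at $x^0$, and likewise at $y^0$.

Restrict $x$ and $y$ to the level manifolds of the first map through $x^0$ and $y^0$, and use local coordinates on them. Then $f_x-f_{x^0}$ and $f_y-f_{y^0}$ lie in $W$.

Near $a^0$, the 1-jets of $W$ have rank exactly $m$. The space $\omega^{-1}W$ contains the constants, so its differentials have constant rank $m-1$. There are thus analytic coordinates $a=(s,v)$, with $s\in\mathbb R^{m-1}$, in which all its functions depend only on $s$. Since $\dim W>1$, we have $m\ge2$. Write
$$f_x-f_{x^0}=\omega\,\psi_x(s),\qquad f_y-f_{y^0}=\omega\,\chi_y(s).$$
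By the chosen ranks, $x\mapsto j_x(s^0)$ is a submersion at $x^0$. By analyticity in the evaluation points, so is $x\mapsto(j_x(s_i))_{i\le k}$ for generic $s_1,\dots,s_k$ and $k\le k_1$. The same holds for $y$.

**Step 3: assertions 1 and 2.** Define the local minimum
$$G(s,u)=\min_v\{F_{z^0}(s,v)+u\,\omega(s,v)\}.$$
The Hessian of $F_{z^0}$ at its minimizer is positive definite, so its $v$-block is invertible. Hence $G$ is analytic, with $\partial_uG=\omega\ne0$.

Let $s^*$ be the $s$-coordinate of $a(z)$. Then assertion 1 holds, and stationarity at $s=s^*$ reads
$$\nabla\psi_x(s)+\nabla\chi_y(s)=-\frac{\nabla_sG}{\partial_uG}\big(s,\psi_x(s)+\chi_y(s)\big).\tag{9}$$
Complete $j_y(s)$ to local coordinates by $y'$. Equation (9) expresses $j_y(s^*)$ analytically in terms of $(x,s^*,\chi_y(s^*))$. Together with $y'$, this recovers $y$. So the second map in assertion 2 has an analytic left inverse between spaces of equal dimension. Assertion 2 follows on small cubes.

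**Step 4: assertion 3 in general.** Choose a minor $\Delta_k$ that is not identically zero when $x=x^0$. By Laplace expansion, $\Delta_k(x^0;\cdot)$ belongs to $\mathcal W^{\otimes k}$. Here $\mathcal W$ is spanned by the $m\times m$ minors of $\partial_xj_x(s)$ on the chosen columns, so $\dim\mathcal W\le\binom{mk}{m}$.

At generic $s$, jets of order $\binom{mk}{m}$ are injective on $\mathcal W$. The $k$-th tensor power of an injective map is injective. So some derivative of $\Delta_k$, of order at most
$$k\binom{mk}{m}\le Ck^{p+2},$$
is nonzero at $(x^0;s,\dots,s)$.

This nonvanishing is a generic condition on $(x,s)$. By assertion 2, $(x,y)\mapsto(x,s^*)$ is a submersion. We may therefore move the base point slightly so that the condition holds at $s=s^*$, for all $k\le k_1$ and both clients. Shrinking $\mathcal S$, and then $\mathcal X$ and $\mathcal Y$, gives assertion 3.

**Step 5: full impurities.** Here no restriction of the inputs is needed. Take $s=a$, $\omega=1$, $m=p+1$ and $G(s,u)=F_{z^0}(s)+u$. Put $J_k=2p\lceil k^{1/p}\rceil$, and choose $C$ so that $\binom{J_{k_1}+p}{p}\le n$. By fullness and (†), at a generic dataset the derivatives of $f_x$ in $x$ realize every $J_{k_1}$-jet at $a^0$. The same holds for $y$, and Step 3 applies.

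Tensor-product Hermite interpolation shows that polynomials of degree at most $J_k$ realize arbitrary 1-jets at $k$ points of a grid with $\lceil k^{1/p}\rceil$ points per axis. So some $mk$ monomials in $s-a^0$, of degree at most $J_k$, have a nonzero interpolation determinant.

Choose directions in $x$ whose $J_k$-jets are these monomials. In these directions, the lowest homogeneous part of the Jacobian determinant at $(a^0,\dots,a^0)$ is that interpolation determinant. Its degree is at most $mkJ_k\le Ck^{1+1/p}$. By Cauchy–Binet, some coordinate minor vanishes to at most this order. Shrinking the cubes completes the proof. ∎

#### A.6.2 A maximal inequality

The next lemma says that few of the graphs $s\mapsto j_x(s)$ can spend much time in a thin set. Its proof uses a $k$-point change of variables, in the spirit of Drury (1983) and Christ (1984).

**Lemma A.5.** *Let $E\subset\mathcal S\times\mathbb R^m$ be Borel, with every section $E_s$ of measure at most $\eta$. Put $T_x=\{s:j_x(s)\in E_s\}$. For $k\le k_1$ and $0<\lambda<1$,*
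$$\big|\{x\in\mathcal X:|T_x|\ge\lambda\}\big|\lesssim\eta^k\lambda^{-(L_k+k)},$$
*with a constant independent of $E$, $\eta$ and $\lambda$.*

*Proof.* Write $L=L_k$. Let $h_0=\Delta_k,h_1,\dots,h_L$ be successive partial derivatives, with $|h_L|\ge c_0>0$. Fix $x$ with $|T_x|\ge\lambda$, and let $\varepsilon>0$. If $|h_0|<c_0\varepsilon^L$ at a tuple $(s_1,\dots,s_k)$, then for some $i<L$,
$$|h_{i+1}|\ge c_0\varepsilon^{L-i-1}\quad\text{and}\quad|h_i|<c_0\varepsilon^{L-i}.\tag{10}$$

Consider a line in the coordinate direction that takes $h_i$ to $h_{i+1}$. By uniform finiteness, it splits into boundedly many intervals on which $h_i$ is monotone. On each of them, (10) holds on a set of length at most $2\varepsilon$.

This direction moves only one of the $k$ points. So the tuples in $T_x^k$ that satisfy (10) have measure $O(\varepsilon|T_x|^{k-1})$. Take $\varepsilon$ to be a sufficiently small multiple of $\lambda$. Then $|\Delta_k|\ge c_1\lambda^L$ on a subset of $T_x^k$ of measure at least $\lambda^k/2$.

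Now fix the tuple and vary $x$. Apply the area formula in the $mk$ coordinates of the minor. Solutions with $\Delta_k\ne0$ are isolated, so uniform finiteness bounds their number. Hence
$$\big|\{x:\ j_x(s_i)\in E_{s_i}\text{ for all }i,\ |\Delta_k|\ge c_1\lambda^L\}\big|\lesssim\eta^k\lambda^{-L}.$$
Integrating over tuples and comparing the two estimates proves the lemma. ∎

#### A.6.3 Induction on the rounds

Suppose $c$ scalars suffice in $R$ rounds. Apply Lemma A.4 outside the exceptional set, and let $X,Y$ be independent and uniform on the cubes. Fix the protocol's randomness so that it succeeds with probability at least $2/3$.

Clients 1 and 2 send at most $b=(2c+o(1))w$ bits. After round $t$, the inputs consistent with the transcript form a rectangle $A_t\times B_t$, and there are at most $2^b$ such rectangles. We ignore those of measure zero. The set $A_t$ is determined by $X$ and the transcript of the first $t-1$ rounds.

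For $B\subset\mathcal Y$, define
$$U_B(s,j)=|B|^{-1}\,\big|\{y':\ y\in B,\ j_y(s)=j\}\big|.$$
By Lemma A.4(2), $\int U_B(s,j)\,dj\lesssim1$ for every $s$. Define $U_A$ symmetrically.

**Step 1: a density bound.** To each rectangle at round $t$, attach a Borel set $T$ of triples $(x,s,u)$ whose $x$-sections have measure at most $\lambda$. Then, for every $h>0$,
$$\mathbb P\Big(U_{B_t}(s^*,j_Y(s^*))\le h,\ \ (X,s^*,\chi_Y(s^*))\in T\Big)\lesssim h\lambda.\tag{11}$$
To see this, use the coordinates $(x,s^*,\chi_y(s^*),y')$ and integrate over $y'$ first. The first three coordinates determine $j_y(s^*)$, so on a rectangle $A\times B$ this integral is at most $h|B|$. The rectangle contributes $O(h\lambda|A||B|)$, and the rectangles partition the inputs.

**Step 2: one round.** Choose integers $1\le k_t\le k_1$ for $t\ge2$. Define
$$h_0=w,\qquad\lambda_t=\frac1{w\,h_{t-1}},\qquad h_t=\Big(w\,2^b\,\lambda_t^{-(L_{k_t}+k_t)}\Big)^{1/k_t}.$$
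Call client 1 *exposed* at round $t$ if $U_{A_t}(s^*,j_X(s^*))>h_t$, and similarly for client 2. We claim that each event has probability $O(1/w)$. At $t=0$ this holds because $U_{\mathcal X}$ and $U_{\mathcal Y}$ are bounded.

For each possible value $A$ of $A_t$, the set $E(A)=\{U_A>h_t\}$ has sections of measure $O(1/h_t)$. Call $x$ *bad* if, for some such $A$,
$$\big|\{s:(s,j_x(s))\in E(A)\}\big|\ge\lambda_t.$$
Lemma A.5 and a union bound give
$$\mathbb P(X\text{ is bad})\lesssim2^b\,h_t^{-k_t}\lambda_t^{-(L_{k_t}+k_t)}=1/w.$$

If $X$ is not bad and client 1 is exposed at round $t$, then $s^*$ lies in a set of measure less than $\lambda_t$. That set is determined by $X$ and the transcript of the first $t-1$ rounds. Since $\chi_Y(s^*)$ ranges over a bounded interval, (11) at round $t-1$ gives
$$\mathbb P(\text{1 exposed at }t)\le\mathbb P(\text{2 exposed at }t-1)+O(1/w)+O(h_{t-1}\lambda_t).$$
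The last term is $O(1/w)$. The symmetric inequality also holds, which proves the claim.

**Step 3: the output.** The output $\hat F$ is constant on each final rectangle. By Lemma A.4(1), success requires $(X,s^*,\chi_Y(s^*))$ to lie in
$$T=\{(x,s,u):\ |G(s,\psi_x(s)+u)-\hat F|\le2^{-w}\}.$$
Since $\partial_uG$ is bounded away from zero, the sections of $T$ have measure $O(2^{-w})$. By (11) and Step 2,
$$2/3\le O(1/w)+O(h_R2^{-w}).$$
Put $\beta_t=\lim_{w\to\infty}(\log_2h_t)/w$. Then $\beta_0=0$ and $\beta_R\ge1$, and the definition of $h_t$ gives (2) with $k=k_t$.

**Step 4: solving the recursion.** Let $\vartheta=1/(1+\tau)$ and $k_t=\lceil k_1^{\vartheta^{t-1}}\rceil$. Since $\tau\vartheta-1=-\vartheta$, induction in (2) gives
$$\beta_t\le C^t\,c\,k_1^{-\vartheta^{t-1}}$$
for a larger constant $C$. As $k_1$ is at least a constant multiple of $n$, the inequality $\beta_R\ge1$ implies $c\ge C^{-R}n^{\vartheta^{R-1}}$, after enlarging $C$ again.

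For $\tau=p+1$ we have $\vartheta=1/(p+2)$, which completes Theorem 3.2. For $\tau=1/p$ we have $\vartheta=p/(p+1)$, which is the bound of Theorem 3.3. ∎

### A.7 Rank One, Leaf Fits and Examples

**Non-additive rank one implies full.** Suppose not, and fix a chart where fullness fails. Let $J$ be minimal such that $\partial_a^0\ell,\dots,\partial_a^J\ell$ are dependent modulo constants for all $a$. On an interval where the first $J$ of them are independent, every element of $V$ solves the same linear differential equation of order $J$ with analytic coefficients. So $\dim V\le J$. This contradicts Step 1 of Lemma A.4 and completes Theorem 3.3. ∎

**Proof of Proposition 4.1.** In the chart (6), $a(z)=(L(\theta_{\mu_z},\zeta_j))_j$. An estimate of $\theta_{\mu_z}$ within $2^{-w}$ therefore locates $s^*$ within $O(2^{-w})$. Since $m-1\ge1$, the success set again has sections of measure $O(2^{-w})$, and Appendix A.6.3 applies.

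For the upper bound, run Algorithm 1 directly in $\theta$. On a compact set of datasets, the minimizer is Lipschitz and the objective is uniformly strongly convex near it. Together with bounded derivatives, this is all that Appendix A.4 uses. ∎

**Additive examples.** The losses $(y-\theta)^2$, $(y-\theta v)^2$ with treatment $v$, and $e^\theta t-\delta\theta$ with time $t$ and event indicator $\delta$, are linear combinations of finitely many fixed functions of the record.

**Location losses.** Let $L(\theta,y)=\varrho(y-\theta)$. Take either the pseudo-Huber function $\varrho(t)=\sqrt{1+t^2}$ or the smoothed quantile function
$$\varrho(t)=\alpha t+h\log(1+e^{-t/h}),\qquad0<\alpha<1,\ h>0.$$
The uncensored log-logistic model with fixed scale is the case $\alpha=1/2$ in log-time, up to a factor and a term free of $\theta$.

These losses are regular, and every $\theta$ is the fit of some single record. If the translates of $\varrho$ spanned a finite-dimensional space, $\varrho$ would solve a linear differential equation with constant coefficients and would be entire. Both functions have complex singularities. So these impurities are non-additive and have rank one.

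**Ridge logistic regression.** Let the record $\zeta\in\mathbb R^p$ be the covariate vector multiplied by the label in $\{\pm1\}$. Let
$$L(\theta,\zeta)=\varrho(\theta\cdot\zeta)+\lambda\|\theta\|^2,\qquad\varrho(t)=\log(1+e^{-t}),\quad\lambda>0.$$
The map $z\mapsto\theta_{\mu_z}$ is a submersion at $z=0$, hence generically. The map $\theta\mapsto L(\theta,\cdot)$ is an immersion. So the rank is $p$, and near generic points the parameter of any chart is an analytic change of coordinates of $\theta$.

Fix $\theta\ne0$. A linear relation modulo constants among the derivatives of $L$ has the form
$$\sum_{j\le J}P_j(\zeta)\,\varrho^{(j)}(\theta\cdot\zeta)=\text{constant},$$
with $P_j$ homogeneous of degree $j$. Restrict it to a line $t\zeta$ with $\theta\cdot\zeta\ne0$, and continue analytically toward $t=i\pi/(\theta\cdot\zeta)$. There $\varrho^{(j)}$ has a pole of order $j$ for $j\ge1$, and $\varrho$ has a logarithmic singularity. Descending induction gives $P_j(\zeta)=0$ for all $j$. So the impurity is full.

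**Gaussian kernel variance.** Let $I(P)=1-\iint e^{-\|\zeta-\zeta'\|^2}dP(\zeta)\,dP(\zeta')$, which is concave and analytic. Its second variation is $-2e^{-\|\zeta-\zeta'\|^2}/|\mu|$ plus terms that each depend on at most one argument. The Gaussian kernel is strictly positive definite, so the rank is infinite. ∎
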